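\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Inverting digitized Poisson-Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Laguerre tessellation of $\RR^d$ determines its weighted generators only up to a transformation with $d+2$ parameters. For Poisson-Laguerre tessellations this ambiguity can be resolved statistically if the cells are observed exactly. Real data are digital images, which only show which pixels belong to the same cell. In this paper we determine how accurately the generators can be recovered from an image with $N$ pixels per unit volume in a window of volume $n$, for every $d\ge2$. The optimal error for the position of a generator is of order $N^{-1}+n^{-1/2-1/d}$, with an extra factor $\sqrt{\log N}$ in the first term if $d=2$. For its weight it is of order $N^{-\min(d/4,1)}+n^{-1/2}$, with the same extra factor if $d=4$. We construct an estimator which attains these rates for every bounded weight distribution, and we prove matching lower bounds when this distribution has finite Fisher information. We also show that a perfect fit to a large image can remain far from the true generators under every global transformation.
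\end{abstract}

\section{Introduction}

Laguerre tessellations are standard models for polycrystals and foams. Statistical inference for them usually proceeds through the weighted generators of the observed cells, see for instance \cite{vdJ25}. The generators are not observed, however. What is measured is an image in which each pixel or voxel carries the label of its grain, and the generators have to be computed from it. Many fitting algorithms exist for this purpose, and \cite{Alpers} gives a survey.

The inversion problem has been studied for several other kinds of data. A Voronoi tessellation can be inverted from its exact cells \cite{Schoenberg}, whereas different configurations of generators can yield the same Laguerre tessellation \cite{Duan}. Recovery of a Laguerre tessellation from cell volumes and centroids is treated in \cite{BPR,BGMN}. The work closest to ours is that of van der Jagt, Jongbloed and Vittorietti \cite{vdJ26}. They prove that the exact cells determine the generators up to one global transformation, consisting of a scaling, a translation and a shift of the weights. For Poisson-Laguerre tessellations with bounded weights they estimate the scaling and the translation consistently. For image data they suggest fitting a Laguerre tessellation first and correcting its generators by the estimated transformation afterwards. This raises the question of how much an image actually reveals about the generators.

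In this paper we answer that question. Suppose that the image has $N$ pixels per unit volume and covers a window of volume $n\le\infty$. Table \ref{table} shows the optimal order of the error for a generator in the bulk of the window. The rates are attained for every bounded weight distribution (Theorem \ref{thm_upper}). If that distribution has finite Fisher information, no estimator does better, even if it knows the distribution (Theorem \ref{thm_lower}). To our knowledge these are the first error rates for the inversion of a digitized Laguerre tessellation, and the first bounds showing that resolution limits all methods.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\
\midrule
position & $\frac{\sqrt{\log N}}{N}+n^{-1}$ & $\frac1N+n^{-5/6}$ & $\frac1N+n^{-3/4}$ & $\frac1N+n^{-1/2-1/d}$\\[6pt]
weight & $N^{-1/2}+n^{-1/2}$ & $N^{-3/4}+n^{-1/2}$ & $\frac{\sqrt{\log N}}{N}+n^{-1/2}$ & $\frac1N+n^{-1/2}$\\
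\bottomrule
\end{tabular}
\caption{Optimal errors for the inversion of a digitized Poisson-Laguerre tessellation.}\label{table}
\end{table}

The rates have the following informal explanation. An image locates each facet with precision $1/N$. Within a bounded region it therefore determines the generators with this precision, up to the transformation of \cite{vdJ26}. But the transformation may now vary slowly from place to place. Such a variation is described by a function $\phi$, which moves positions by $\nabla\phi$ and weights by $-2\phi$. The image restricts the second derivatives of $\phi$, the Poisson law restricts $\phi$ itself, and the total cost is
\[\int \phi^2+N^2\Vert\nabla^2\phi\Vert^2 .\]
This is the energy of the membrane model of statistical physics with a mass term. That model has critical dimension four \cite{Kurt}, and its gradient has critical dimension two. The two terms balance at length $\sqrt N$, so the transformation has to be estimated locally. Indeed, a perfect fit followed by the best global correction can have an error which grows with the window (Theorem \ref{thm_fit}).

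The proofs borrow ideas from several places. The sub-pixel precision of digitized lines is classical \cite{Dorst}. Proposition \ref{prop_stab} is a quantitative version of the uniqueness proof in \cite{vdJ26}. Assembling local estimates into a global one resembles group synchronization on grids, where dimension two is critical as well \cite{Abbe}. Our finite-range filters are built as in \cite{Bauerschmidt}. The lower bound uses the integration by parts behind the van Trees inequality \cite{Gill}. It also uses a deformation which is made rigid wherever a hard constraint is nearly violated, an idea that goes back to the Mermin-Wagner arguments of Richthammer \cite{Richthammer} and Mi{\l}o\'s and Peled \cite{Milos}.

Section \ref{sec_prelim} fixes the notation. Section \ref{sec_over} describes the overparameterization of a digitized tessellation. In Section \ref{sec_upper} we define the estimator and derive its rates, and in Section \ref{sec_lower} we show that these are optimal. Section \ref{sec_concl} contains concluding remarks, and the remaining proofs are collected in Section \ref{sec_proofs}.

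\section{Preliminaries}\label{sec_prelim}

Throughout, $d\ge2$. We write $\Vert\cdot\Vert$ for the Euclidean norm, $|\cdot|$ for the maximum norm and $\Vert\cdot\Vert_q$ for the norm of $L^q(\PP)$. Let $B(y,r)$ be the open ball, $Q(y,r)=y+(-r,r)^d$ and $\Lambda_r=\{z\in\ZZ^d:|z|\le r\}$. Elements of $\ZZ^d$ are called sites. Connectivity of sites refers to nearest neighbours, $*$-connectivity refers to the relation $|z-z'|=1$, and diameters are taken in the maximum norm.

\subsection{Digitized Laguerre tessellations}

Let $\FF$ be a non-zero finite measure on $(0,M]$, and let $\eta$ be a Poisson process on $\RR^d\times(0,M]$ whose intensity measure is the product of Lebesgue measure and $\FF$. The \emph{power} of $(x,h)\in\eta$ at $y\in\RR^d$ is $\Vert y-x\Vert^2+h$. The cell of $(x,h)$ consists of all $y$ at which no point of $\eta$ has smaller power, and we call $(x,h)$ the generator of these $y$. Almost surely the non-empty cells are polytopes which form a face-to-face tessellation, and each $(d-2)$-face lies in exactly three cells \cite{LZ}. For the Mecke equation and other facts on Poisson processes see \cite{LP}.

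We often use two simple observations. If a point of $\eta$ is located within distance $t$ of $y$, then the generator of $y$ is located within distance $t+\sqrt M$. For $t\ge 1$, the probability that some $y\in Q(0,r)$ has no point of $\eta$ within distance $t$ is at most $C(1+r/t)^de^{-ct^d}$.

As in \cite{Aurenhammer}, we identify $(x,h)\in\RR^d\times\RR$ with the affine function
\[a(y)=\langle x,y\rangle-\tfrac12(\Vert x\Vert^2+h).\]
Its cell is the set on which $a$ is maximal. The transformations found in \cite{vdJ26} then take the form
\begin{equation}\label{gauge}
a\mapsto\lambda a+g,\qquad \lambda>0,\quad g\text{ affine},
\end{equation}
with the same $\lambda$ and $g$ for all generators. We measure affine functions by $[g]_y=|g(y)|+\Vert\nabla g\Vert$.

Let $m\ge2$ be an integer. The \emph{pixels} are the points of $m^{-1}\ZZ^d$, and we put
\[N=m^d,\qquad \sigma=1/N .\]
Almost surely each pixel $p$ has a unique generator $(X_p,H_p)$, with affine function $a_p$. Write $p\sim p'$ if two pixels have the same generator. For $n\in[1,\infty]$ let $W_n$ be the centered cube of volume $n$. The \emph{image} is the restriction of $\sim$ to the pixels in $W_n$, and an estimator is a measurable function of the image. The rates of Table \ref{table} are
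\[
\alpha_{m,n}=n^{-\frac12-\frac1d}+\begin{cases}\sigma\sqrt{\log N}&d=2,\\ \sigma&d\ge3,\end{cases}
\qquad
\beta_{m,n}=n^{-\frac12}+\begin{cases}\sigma^{d/4}&d=2,3,\\ \sigma\sqrt{\log N}&d=4,\\ \sigma&d\ge5.\end{cases}
\]
Constants $c,C>0$ may depend on $d$, $\FF$ and the order of a moment, but not on $m$ or $n$ unless we say so. We write $Y=O_P(r_{m,n})$ if $\lim_{t\to\infty}\limsup\PP(|Y|>tr_{m,n})=0$. Here the upper limit is taken as $\min(m,n)\to\infty$, with no relation between $m$ and $n$.

\subsection{Local random fields}

Fix an integer $L\ge1$. For a site $v$, let $\eta^v$ be obtained by resampling $\eta$ independently in the block $Lv+[0,L)^d$. If $Y$ is a function of $\eta$, we write $Y^v$ for the same function of $\eta^v$.

\begin{definition}
A random field $(Y(z))_{z\in\ZZ^d}$, which may depend on $m$, is \emph{local} if $Y(z)$ is a fixed function of the translate $\eta-Lz$, if $\Vert Y(0)\Vert_q\le C_q$ for all $q<\infty$, and if $\PP(Y(0)\neq Y^v(0))\le Ce^{-c|v|}$.
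\end{definition}

Shifts and finite linear combinations of local fields are local. The next lemma is proved in Section \ref{sec_proofs}.

\begin{lemma}\label{lem_moments}
Let $Y,Y'$ be centered local fields and $q\ge2$. For finitely supported coefficients $b$,
\begin{enumerate}
\item[(i)] $\Vert\sum_z b(z)Y(z)\Vert_q\le C(\sum_z b(z)^2)^{1/2}$,
\item[(ii)] $\sum_w|\EE(Y(z)Y'(w))|\le C$,
\item[(iii)] $\Var(\sum_{z,w}b(z,w)Y(z)Y'(w))\le C\sum_{z,w}b(z,w)^2$.
\end{enumerate}
\end{lemma}

\section{The overparameterization of digitized Laguerre tessellations}\label{sec_over}

\begin{definition}
A \emph{fit} on $B\subset\RR^d$ is a family $(a'_p)$ of affine functions, indexed by the pixels in $B$, such that $a'_p=a'_{p'}$ if $p\sim p'$, and $a'_p(p)>a'_{p'}(p)$ otherwise.
\end{definition}

Thus the fits are the configurations of generators which reproduce the image in $B$ without error. The set of fits depends only on that image. It contains the true family $(a_p)$ and is invariant under (\ref{gauge}). We show that in a bounded region all fits agree up to (\ref{gauge}) and an error of order $\sigma$. This is much smaller than the pixel width $1/m$, for the following reason.

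\begin{lemma}\label{lem_plane}
Let $Q\subset\RR^d$ be a cube and $B\subset\RR^{d-1}$ an open ball. There is a random variable $t_m=O_P(\sigma)$ with the following property. For any two points of $\eta$ located in $Q$, with affine functions $a_i$ and $a_j$, there is a pixel $p$ such that $(p_1,\dots,p_{d-1})\in B$, $a_i(p)>a_j(p)$, and the distance from $p$ to $\{a_i=a_j\}$ along the last coordinate axis is at most $t_m$.
\end{lemma}

The proof is a second moment argument and is given in Section \ref{sec_proofs}.

\begin{proposition}\label{prop_stab}
Let $Q$ be an open cube. Let $Q'$ be an open set, possibly random but not depending on $m$, which contains all cells that meet $Q$. Then
\[\sup_{a'\text{ fit on }Q'}\ \inf_{\lambda>0,\ g\text{ affine}}\ \max_{p\in Q}\ [\lambda a'_p+g-a_p]_0=O_P(\sigma).\]
\end{proposition}

\begin{proof}
The argument involves finitely many cells, facets and balls, which depend on $\eta$ but not on $m$. All error terms are uniform over the fits. Write $a_i$ and $a_i'$ for the true and the fitted function of a cell $C_i$. For a facet $C_i\cap C_j$ that meets $Q'$, put $g_{ij}=a_i-a_j$ and $g'_{ij}=a'_i-a'_j$. We claim that
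\begin{equation}\label{facet}
g'_{ij}=\lambda_{ij}\,(g_{ij}+O_P(\sigma))\quad\text{for some }\lambda_{ij}>0 .
\end{equation}
Take a ball $B\subset Q'$ which is centered in the relative interior of the facet and meets no third cell. Project $B\cap C_i\cap C_j$ along the last coordinate axis. In the interior of the projection choose $d$ small closed rational balls and a further ball $B_0$, such that any $d$ points taken one from each small ball contain $B_0$ in their convex hull. By Lemma \ref{lem_plane}, above each small ball there is a pixel of $C_i\cap B$ within $O_P(\sigma)$ of the facet. The function $u=g'_{ij}/\Vert\nabla g'_{ij}\Vert$ is positive at these pixels, hence on their convex hull. So $u\ge-O_P(\sigma)$ on the part of the facet above $B_0$. Exchanging $i$ and $j$ gives $|u|=O_P(\sigma)$ there. An affine function with unit gradient which is this small on a fixed open piece of $\{g_{ij}=0\}$ equals $\pm g_{ij}/\Vert\nabla g_{ij}\Vert+O_P(\sigma)$. Evaluation at a pixel deep inside $C_i\cap B$ shows that the sign is positive. This proves (\ref{facet}).

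Let $C_i$ meet $Q$, and let two of its facets $C_i\cap C_j$ and $C_i\cap C_k$ share a $(d-2)$-face. This face lies in exactly three cells, so $C_k\cap C_j$ is a facet too, and it meets $Q'$. Since $g_{kj}=g_{ij}-g_{ik}$, and likewise for the fit, (\ref{facet}) gives
\[(\lambda_{ij}-\lambda_{kj})g_{ij}-(\lambda_{ik}-\lambda_{kj})g_{ik}=O_P(\sigma)\max(\lambda_{ij},\lambda_{ik},\lambda_{kj}).\]
The gradients of $g_{ij}$ and $g_{ik}$ are linearly independent, so $\lambda_{ij}/\lambda_{ik}=1+O_P(\sigma)$. The facets of a polytope are connected through $(d-2)$-faces, and the cells that meet $Q$ are connected through facets. Hence (\ref{facet}) holds with one common factor for all facets of these cells. Summing it along chains of adjacent cells completes the proof.
\end{proof}

Over long distances the small errors in Proposition \ref{prop_stab} can accumulate, and the characterization in \cite{vdJ26} then has no approximate analogue. The transformations (\ref{gauge}) act on positions by $x\mapsto\lambda x+y$, and the next theorem shows that none of them can repair an unfortunate fit.

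\begin{theorem}\label{thm_fit}
Fix $m$. There is a $c_m>0$ such that, with probability tending to one as $n\to\infty$, there is a fit on $W_n$ whose positions $X'_p=\nabla a'_p$ satisfy
\[\inf_{\lambda>0,\ y\in\RR^d}\ \max_{p\in W_n}\Vert\lambda X'_p+y-X_p\Vert\ge c_m\frac{n^{1/d}}{(\log n)^2}.\]
\end{theorem}

The proof uses a construction from Section \ref{sec_lower} and is given in Section \ref{sec_proofs}.

\section{Inverting digitized Poisson-Laguerre tessellations via local fits}\label{sec_upper}

We first extract from the image local quantities which are invariant under (\ref{gauge}), and then combine them with linear filters. For functions on $\ZZ^d$ let
\[D_k\varphi(z)=\varphi(z+e_k)-\varphi(z),\qquad D_k^*\varphi(z)=\varphi(z-e_k)-\varphi(z),\]
and put $\Delta_k=-D_k^*D_k$ and $\Delta=\sum_k\Delta_k$. Let $\mathcal T$ consist of the operators $\Delta_j-\Delta_k$ and $D_jD_k$ with $j<k$. They annihilate affine functions as well as $\Vert z\Vert^2$. Expanding the squares shows that
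\begin{equation}\label{bilap}
\Delta^2=\sum_{T\in\mathcal T}c_T\,T^*T,\qquad c_{\Delta_j-\Delta_k}=\frac1{d-1},\quad c_{D_jD_k}=\frac{2d}{d-1}.
\end{equation}

\subsection{Local estimates}

Fix two large integers $L$ and $K$. For a site $z$ put
\[A_z=a_{Lz},\qquad s_z=\partial_1A_{z+e_1}-\partial_1A_{z-e_1},\]
and define $A'_z$ and $s'_z$ in the same way for a fit. The number $s_z$ measures the local scale. If $L(z+e_1)\not\sim L(z-e_1)$, then $s'_z>0$ for every fit, because $A'_{z+e_1}-A'_{z-e_1}$ is negative at $L(z-e_1)$ and positive at $L(z+e_1)$.

\begin{definition}\label{def_good}
A site $z$ is \emph{good} if for all $w\in z+\Lambda_1$ we have $L(w+e_1)\not\sim L(w-e_1)$, and any two fits $a',a''$ on $Q(Lz,4L)$ satisfy
\[\Big|\log\frac{s'_w}{s'_z}-\log\frac{s''_w}{s''_z}\Big|\le K\sigma,\qquad
\Big[\frac{A'_w-A'_z}{s'_z}-\frac{A''_w-A''_z}{s''_z}\Big]_{Lz}\le K\sigma .\]
Otherwise it is \emph{bad}.
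\end{definition}

Whether $z$ is good can be read off from the image in $Q(Lz,4L)$. Bad sites occur at every resolution, for instance because of tiny facets, but we can walk around them. A \emph{cluster} is a connected component of good sites.

\begin{lemma}\label{lem_perc}
One can choose $L$, $K$ and $m_0$ such that the following holds for $m\ge m_0$. Almost surely there is a unique infinite cluster. There are random variables $\varrho(z)$ with $\PP(\varrho(z)>r)\le Ce^{-cr}$ such that, for every integer $r\ge\varrho(z)$, the good sites in $z+\Lambda_{4r}$ form exactly one cluster of diameter at least $r$. This cluster meets $z+\Lambda_r$ and agrees with the infinite cluster on $z+\Lambda_{3r}$.
\end{lemma}

We prove this in Section \ref{sec_proofs}, and fix such $L,K$ and $m\ge m_0$. Let $\Pi(z)$ be the set of sites of the infinite cluster that are nearest to $z$ in the maximum norm. Define
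\[S(z)=\frac1{\#\Pi(z)}\sum_{w\in\Pi(z)}\log s_w,\qquad U(z)=\frac1{\#\Pi(z)}\sum_{w\in\Pi(z)}A_w(Lz),\]
and define $S'$ and $U'$ in the same way for a fit. Under (\ref{gauge}) these become $S+\log\lambda$ and $\lambda U(z)+g(Lz)$. Moreover,
\begin{equation}\label{defZ}
U(z)=\tfrac12L^2\Vert z\Vert^2+Z(z),\qquad Z(z)=-\frac1{2\#\Pi(z)}\sum_{w\in\Pi(z)}\big(\Vert Lz-X_{Lw}\Vert^2+H_{Lw}\big),
\end{equation}
where $Z$ is stationary. The stationarity of $Z$ is what will determine the unknown transformation.

Let $\ell(z)$ be the least integer $\ell\ge1$ such that all sets $\Pi(z')$ with $z'\in z+\Lambda_1$ lie in one cluster of the box $z+\Lambda_\ell$. Suppose that $\ell(z)\le m$. For $z'\in z+\Lambda_1$ and $T\in\mathcal T\cup\{\Delta\}$, the quantities
\[S'(z')-S'(z)\qquad\text{and}\qquad e^{-S'(z)}\,TU'(z)\]
are invariant under (\ref{gauge}). Let $\hat D(z,z')$ and $\hat J_T(z)$ be the midpoints of their ranges, as $a'$ runs through the fits on $Q(Lz,(\ell(z)+4)L)$. Define the errors $\epsilon$ and $\zeta_T$ by
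\[\hat D(z,z')=S(z')-S(z)+\sigma\epsilon(z,z'),\qquad e^{S(z)}\hat J_T(z)=TU(z)+\sigma\zeta_T(z).\]
If $\ell(z)>m$, put $\epsilon(z,z')=\zeta_T(z)=0$. Finally, let
\[\hat D_k(z)=\tfrac12\big(\hat D(z,z+e_k)-\hat D(z+e_k,z)\big),\qquad \xi_k(z)=\tfrac12\big(\epsilon(z,z+e_k)-\epsilon(z+e_k,z)\big).\]
Wherever the estimates are defined we thus have
\begin{equation}\label{data}
\hat D_k=D_kS+\sigma\xi_k,\qquad e^S\hat J_T=TU+\sigma\zeta_T .
\end{equation}

Suppose that $\varrho(z)\le r$. By Lemma \ref{lem_perc}, the sets $\Pi(z')$ with $z'\in z+\Lambda_1$ lie in $z+\Lambda_{r+2}$, and they can be found from the large cluster of $z+\Lambda_{4r}$. Hence $\ell(z)\le4r$, and the estimates at $z$ are computed from the image in $Q(Lz,(4r+4)L)$ by a rule that depends only on $r$. We call it the \emph{rule of range $r$}.

\begin{lemma}\label{lem_local}
The fields $Z$, $\xi_k$ and $\zeta_T$ are local, and $\EE\,\xi_k(z)=0$.
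\end{lemma}

The proof is given in Section \ref{sec_proofs}.

\subsection{Definition of an estimator}

Put
\[R=\Big\lfloor\min\Big(\frac{n^{1/d}}{40dL},\ N^{2/\max(d,4)}\Big)\Big\rfloor .\]
Let $P$ be the polynomial of degree $R-1$ with $P(4d\sin^2t)=(\sin Rt)^2/(R\sin t)^2$. Since $P(0)=1$, the polynomial $(1-P^d)^2$ has a double zero at the origin. We can therefore define the convolution operators
\[\kappa=1-\big(1-P(-\Delta)^d\big)^2,\qquad G_k=\frac{1-\kappa}{-\Delta}D_k^*,\qquad \Phi_T=c_T\frac{1-\kappa}{\Delta^2}T^*,\]
whose kernels are supported in $\Lambda_{2dR}$. The operator $\kappa$ is a local average at scale $R$. By (\ref{bilap}),
\begin{equation}\label{inverse}
\sum_kG_kD_k=1-\kappa=\sum_{T\in\mathcal T}\Phi_TT .
\end{equation}

The estimator $(\hat X,\hat H)$ of $(X_0,H_0)$ is computed in four steps. The local estimates are obtained by the rule of range $r=\min(R,\lfloor m/4\rfloor)$. If some step is undefined, the output is $(0,0)$.
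\begin{enumerate}
\item For $z\in\Lambda_{3dR}$ fix a shortest lattice path from $0$ to $z$, and put
\[\hat S(z)=\sum_kG_k\hat D_k(z)+\sum_{0\to z}\kappa\hat D .\]
In the last sum, a step from $w$ to $w+e_k$ contributes $\kappa\hat D_k(w)$, and the reverse step contributes the negative of this.
\item Put $\hat\lambda=\kappa(e^{\hat S}\hat J_\Delta)(0)/(dL^2)$.
\item For $z\in\{0,e_1,\dots,e_d\}$ put $\hat Z(z)=\hat\lambda^{-1}\sum_{T\in\mathcal T}\Phi_T(e^{\hat S}\hat J_T)(z)$.
\item Take any fit $a'$ on $Q(0,10dLR)$. Apply the unique transformation (\ref{gauge}) after which
\[S'(0)=\hat S(0)-\log\hat\lambda,\qquad U'(z)=\tfrac12L^2\Vert z\Vert^2+\hat Z(z)\quad\text{for }z\in\{0,e_1,\dots,e_d\}.\]
Let $(\hat X,\hat H)$ be the generator that the transformed fit assigns to the pixel $0$.
\end{enumerate}
Only the image in $Q(0,10dLR)\subset\frac12W_n$ is used. So for each pixel $p\in\frac12W_n$ we can translate the construction and obtain an estimator $(\hat X_p,\hat H_p)$. The measure $\FF$ enters only through the choice of $L$ and $K$.

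\subsection{Rates of convergence}

Adding a constant to all weights does not change the image. Without knowledge of $\FF$, the weights can therefore only be estimated up to a common shift.

\begin{theorem}\label{thm_upper}
Let $\FF$ be any non-zero finite measure on $(0,M]$. There are deterministic numbers $b_m$ such that, uniformly over the pixels $p\in\frac12W_n$,
\[\Vert\hat X_p-X_p\Vert=O_P(\alpha_{m,n}),\qquad |\hat H_p-H_p-b_m|=O_P(\beta_{m,n}).\]
\end{theorem}

\begin{proof}
By stationarity we may take $p=0$. Write $\alpha=\alpha_{m,n}$ and $\beta=\beta_{m,n}$, and note that $\alpha\le C\beta$. By Lemma \ref{lem_perc}, the event that $\varrho(z)\le r$ for all $z\in\Lambda_{6dR}$ has probability at least $1-CR^de^{-cr}\to1$. On this event (\ref{data}) holds at all sites that we use.

\emph{Bounds on the kernels.} For a convolution operator $\Psi$, let $\Vert\Psi\Vert$ be the $\ell^2$-norm of its kernel, and let $D$ stand for any $D_k$ or $D_k^*$. For $j=0,1,2$ put
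\[\gamma_j^2=\int_{[-\pi,\pi]^d}(\Vert\theta\Vert+R^{-1})^{-2j}\,d\theta .\]
Then $\gamma_j$ is of order $R^{j-d/2}$, $\sqrt{\log R}$ or $1$, according as $d<2j$, $d=2j$ or $d>2j$. The symbol $\mu(\theta)\in[0,4d]$ of $-\Delta$ is comparable to $\Vert\theta\Vert^2$. We have $0\le P(\mu)\le\min(1,4d/(R^2\mu))$ and $1-P(\mu)\le CR^2\mu$. So the symbol of $\kappa$ is at most $C(1+R\Vert\theta\Vert)^{-2d}$, and that of $1-\kappa$ is at most $C\min(1,R\Vert\theta\Vert)^4$. Parseval's identity gives, for $i=0,1,2$,
\begin{equation}\label{kernels}
\Vert D^i\kappa\Vert\le CR^{-i-d/2},\quad \Vert D^i\Phi_T\Vert\le C\gamma_{2-i},\quad \Vert G_k\Vert\le C\gamma_1,\quad \Vert DG_k\Vert\le C .
\end{equation}
By Fourier inversion the kernel of $\kappa$ is bounded by $CR^{-d}$. By the Cauchy-Schwarz inequality, the $\ell^1$-norm of each of these kernels is at most $CR^{d/2}$ times its $\ell^2$-norm. Finally, the choice of $R$ gives
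\begin{equation}\label{choiceR}
R^{-1-d/2}+\sigma\gamma_1\le C\alpha,\quad R^{-d/2}+\sigma\gamma_2\le C\beta,\quad \sigma R^{d/2}\gamma_1^2\le C,\quad\gamma_1^2\le C\gamma_2 .
\end{equation}

\emph{Step 1.} By (\ref{data}) and (\ref{inverse}), $\hat S=S+\log\lambda+\delta$, where $\lambda=\exp(-\kappa S(0))$ and
\[\delta=\sigma(\delta_1+\delta_2),\qquad\delta_1=\sum_kG_k\xi_k,\qquad\delta_2(z)=\sum_{0\to z}\kappa\xi=\sum_{k,w}\omega_k(z,w)\xi_k(w).\]
The paths have length at most $CR$ and $d\ge2$, so
\begin{equation}\label{omega}
\sum_w\omega_k(z,w)^2\le CR^{2-d}\le C,\qquad|\omega_k(z,w)|\le CR^{1-d}\le CR^{-d/2}.
\end{equation}
Lemmas \ref{lem_moments}(i) and \ref{lem_local} give $\Vert\delta(z)\Vert_q\le C\sigma\gamma_1$. Thus $|\delta|\le1$ on all of $\Lambda_{3dR}$, except with probability $CR^d(\sigma\gamma_1)^4\le C\sigma^2$. In that case $|e^\delta-1|\le2|\delta|$ and $|e^\delta-1-\delta|\le\delta^2$. By (\ref{data}) we also have
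\begin{equation}\label{rescaled}
e^{\hat S}\hat J_T=\lambda e^\delta(TU+\sigma\zeta_T).
\end{equation}

\emph{Step 2.} Since $\Delta U=dL^2+\Delta Z$ and $\kappa$ preserves constants,
\[dL^2\big(\hat\lambda/\lambda-1\big)=\kappa\Delta Z(0)+\kappa\big((e^\delta-1)\Delta U+\sigma e^\delta\zeta_\Delta\big)(0).\]
The first term is $O_P(R^{-2-d/2})$ by Lemma \ref{lem_moments}(i) and (\ref{kernels}). The second is $O_P(\sigma\gamma_1)$, because the kernel of $\kappa$ has bounded $\ell^1$-norm. Hence
\begin{equation}\label{scale}
\hat\lambda/\lambda=1+O_P(\alpha),\qquad\hat S(0)-\log\hat\lambda=S(0)+O_P(\alpha).
\end{equation}

\emph{Step 3.} For $T\in\mathcal T$ we have $TU=TZ$. By (\ref{rescaled}) and (\ref{inverse}),
\begin{equation}\label{hatZ}
\frac{\hat\lambda}{\lambda}\hat Z=Z-\kappa Z+\sum_{T\in\mathcal T}\Phi_TE_T,\qquad E_T=e^\delta(TZ+\sigma\zeta_T)-TZ .
\end{equation}
We claim that $\Phi_TE_T(0)=O_P(\sigma\gamma_2)$ and $D_k\Phi_TE_T(0)=O_P(\sigma\gamma_1)$. Both expressions have the form $\sum_zb(z)E_T(z)$, where
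\[\sum_zb(z)=0,\qquad\Vert b\Vert_{\ell^2}\le C\gamma_j,\qquad\Vert Db\Vert_{\ell^2}\le C\gamma_{j-1},\]
with $j=2$ and $j=1$ respectively. Write
\[E_T=\sigma\zeta_T+\sigma\delta_1TZ+\sigma\delta_2TZ+E',\qquad|E'|\le\delta^2|TZ|+2\sigma|\delta\zeta_T| .\]
We show that each of the four terms contributes $O_P(\sigma\gamma_j)$.
\begin{itemize}
\item For $\sigma\zeta_T$ this follows from Lemma \ref{lem_moments}(i). The mean of $\zeta_T$ drops out because $b$ sums to zero.
\item The remainder $E'$ contributes $O_P(R^{d/2}\gamma_j\sigma^2\gamma_1^2)$, which is $O_P(\sigma\gamma_j)$ by (\ref{choiceR}).
\item By (\ref{omega}) and Lemma \ref{lem_moments}(iii), the sum $\sum b\,\delta_2TZ$ has variance at most $C\gamma_j^2$. By (\ref{omega}) and Lemma \ref{lem_moments}(ii), its mean is at most $C\Vert b\Vert_{\ell^1}R^{-d/2}\le C\gamma_j$ in absolute value.
\item The field $TZ$ is a sum of at most two terms $D_iY$, where $Y$ is a centered local field. Summation by parts gives
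\[\sum_zb(z)\delta_1(z)D_iY(z)=\sum_zD_i^*b(z)\,\delta_1(z-e_i)Y(z)+\sum_zb(z)\,D_i^*\delta_1(z)\,Y(z).\]
Both sums are centered, since the fields are jointly stationary and the coefficients sum to zero. By Lemma \ref{lem_moments}(iii) and (\ref{kernels}), their standard deviations are at most $C\gamma_{j-1}\gamma_1\le C\gamma_j$ and $C\gamma_j$.
\end{itemize}
This proves the claim. Lemma \ref{lem_moments}(i) also gives $\kappa Z(0)=\EE Z(0)+O_P(R^{-d/2})$ and $D_k\kappa Z(0)=O_P(R^{-1-d/2})$. Combining these with (\ref{choiceR}), (\ref{scale}) and (\ref{hatZ}), we obtain
\begin{equation}\label{Zrates}
\hat Z(0)=Z(0)-\EE Z(0)+O_P(\beta),\qquad D_k\hat Z(0)=D_kZ(0)+O_P(\alpha).
\end{equation}

\emph{Step 4.} The radius $\ell(0)$ is tight. So, except on an event of arbitrarily small probability, all pixels that enter $S'(0)$, $U'(0)$ and $U'(e_k)$ lie in a fixed cube $Q$, and all cells that meet $Q$ lie in $Q(0,10dLR)$. By Proposition \ref{prop_stab}, the transformed fit satisfies
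\[a'_p=\lambda^*(a_p+O_P(\sigma))+g^*\qquad(p\in Q)\]
for some $\lambda^*>0$ and some affine $g^*$. Each $s_w$ with $w\in\Pi(0)$ is a non-zero difference between the first coordinates of two generators of cells that meet $Q$. It is therefore bounded below by a positive random variable that does not depend on $m$. Consequently $S'(0)=S(0)+\log\lambda^*+O_P(\sigma)$, and (\ref{scale}) gives $\lambda^*=1+O_P(\alpha)$. Similarly $U'(z)=\lambda^*U(z)+g^*(Lz)+O_P(\sigma)$ for $z\in\{0,e_1,\dots,e_d\}$. Now (\ref{defZ}) and (\ref{Zrates}) give
\[\nabla g^*=O_P(\alpha),\qquad g^*(0)=-\EE Z(0)+O_P(\beta).\]
Since $\hat X=\nabla a'_0$ and $\hat H=-2a'_0(0)-\Vert\hat X\Vert^2$, the theorem follows with $b_m=2\EE Z(0)$.
\end{proof}

\section{Optimality of the inversion procedure}\label{sec_lower}

A lower bound for the weights needs some regularity of $\FF$, since there is nothing to estimate if all weights are equal. We assume that $\FF$ has a density $f$ which is absolutely continuous on $\RR$, vanishes outside $[0,M]$, and has finite Fisher information $\int (f')^2/f$.

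\begin{theorem}\label{thm_lower}
Under this assumption there are constants $c,C>0$ such that, for all $m\ge2$, $n\in[1,\infty]$ and $t>0$, every estimator $(\hat X,\hat H)$ satisfies
\[\PP\big(\Vert\hat X-X_0\Vert\le t\,\alpha_{m,n}\big)\le Ct+e^{-cn},\qquad\PP\big(|\hat H-H_0|\le t\,\beta_{m,n}\big)\le Ct+e^{-cn}.\]
\end{theorem}

The estimator may depend on $\FF$, so the theorem applies in particular to $\hat H_0-b_m$. The idea of the proof is to move the generator of the origin by a perturbation which leaves the image unchanged and hardly changes the law of $\eta$.

\subsection{An information inequality}

For a smooth function $\phi$ on $\RR^d$ define
\[v_\phi(x)=(\nabla\phi(x),-2\phi(x))\in\RR^d\times\RR .\]
If $(x,h)$ moves with velocity $v_\phi(x)$, then its affine function moves with velocity $\phi(x)+\langle\nabla\phi(x),\cdot-x\rangle$. If $\phi=g$ is affine, this velocity equals $g$ for every generator, as in (\ref{gauge}).

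A \emph{perturbation} is a finite sum $v(x,\eta)=\sum_k\Theta_k(\eta)w_k(x)$ of the following kind. Each $w_k:\RR^d\to\RR^d\times\RR$ is Lipschitz with compact support. Each $\Theta_k\in[0,1]$ depends only on the points located in a bounded region, and is a Lipschitz function of their coordinates with respect to the largest displacement of a point. The divergence of $v$ is
\[\dv v=\sum_{(x,h)\in\eta}\frac1{f(h)}\nabla_{(x,h)}\cdot\big(f(h)v(x,\eta)\big),\]
where the derivative also acts on the point $(x,h)$ inside $\eta$. For compactly supported $\phi$, the summand of $\dv v_\phi$ is $\Delta\phi(x)-2\phi(x)f'(h)/f(h)$, with $\Delta$ the usual Laplacian. Its integral with respect to the intensity measure is zero, so
\begin{equation}\label{divphi}
\EE\big((\dv v_\phi)^2\big)\le C\int\phi^2+\Vert\nabla^2\phi\Vert^2 .
\end{equation}
We say that $v$ \emph{preserves the image} if the following holds. Whenever two points both have minimal power at a pixel of $W_n$, there is an affine $g$ such that $v=v_g$ at both points.

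\begin{lemma}\label{lem_ibp}
Every perturbation satisfies $\EE(\dv v)=0$. Suppose that $v$ preserves the image. Let $Y$ be a coordinate of $(X_0,H_0)$, and suppose that the corresponding coordinate $\dot Y$ of $v(X_0,\eta)$ has constant sign. Then every estimator $\hat Y$ satisfies
\[\EE\big(|\dot Y|\,\one\{|\hat Y-Y|\le t\}\big)\le t\,\EE|\dv v| .\]
\end{lemma}

\begin{proof}
Take a cube $Q$ whose interior contains the supports of all $w_k$. Condition on the points outside $Q$ and on the number $k$ of points inside. The latter form a vector in $(Q\times[0,M])^k$ with density proportional to $\prod f(h_i)$, and $v$ is a Lipschitz vector field on this set. There is no flux through its boundary, since $v=0$ on $\partial Q$ and $f(0)=f(M)=0$. The divergence theorem gives the first claim.

Only finitely many pixels can have their generator in $Q$. Split the set into finitely many chambers, according to which point generates each pixel of $W_n$. The walls lie in hypersurfaces $\{a_i(p)=a_j(p)\}$, which are hyperplanes in the coordinates $(x_i,\Vert x_i\Vert^2+h_i)$. On a wall both $a_i(p)$ and $a_j(p)$ are maximal, so they move with the same velocity $g(p)$. Hence there is no flux through the walls either. On each chamber $\hat Y$ is constant. Let $u(s)=\max(-t,\min(s,t))$. Applying the divergence theorem on each chamber and summing gives
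\[\EE\big(u'(Y-\hat Y)\dot Y\big)=-\EE\big(u(Y-\hat Y)\dv v\big),\]
and the second claim follows.
\end{proof}

\subsection{Perturbations which preserve the image}\label{sec_pert}

The field $v_\phi$ does not preserve the image. We repair this by replacing $\phi$ with a tangent plane wherever a pixel is about to change its cell. In this subsection $L\ge\sqrt{M+1}+\sqrt d$ is a new large integer and $\tau\in(0,\frac12)$ is small. The \emph{site of} $y\in\RR^d$ is the $z$ for which $y\in B_z:=Lz+[-\frac L2,\frac L2)^d$.

Let $\pow_1(p)\le\pow_2(p)$ be the two smallest powers at a pixel $p$, and put
\[\gap(p)=\min(\pow_2(p),L^2)-\min(\pow_1(p),L^2).\]
Let $\chi$ be equal to $1$ on $[0,1]$, equal to $0$ on $[2,\infty)$, and linear in between. Put $\theta_0=1$ and
\[\theta_z=\chi\Big(\min_{p\in B_z}\frac{\gap(p)}{\tau\sigma}\Big)\qquad(z\ne0).\]
Then $\theta_z$ depends only on the points located in $Q(Lz,\frac32L)$, and its Lipschitz constant is at most $CN$.

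\begin{lemma}\label{lem_frozen}
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ one can choose $L$ and $\tau$ such that $\PP(\theta_z>0)\le\varepsilon$ for all $z\neq0$ and all $m$.
\item[(ii)] Let $p$ be a pixel whose site lies in a $*$-connected component $\mathcal K$ of $\{z:\theta_z=1\}$. If $(x,h)\in\eta$ has power at most $\pow_1(p)+1$ at $p$, then $|x-Lz|\le3L$ for some $z\in\mathcal K$.
\end{enumerate}
\end{lemma}

The proof is given in Section \ref{sec_proofs}. Let $\phi$ be smooth with support in $Q(0,(J-9)L)$, where $J$ is a large integer. Call two sites \emph{linked} if $|z-z'|\le8$. A \emph{chain} is a subset of $\Lambda_J$ which is connected for this relation. At most $C_d^k$ chains of size $k$ contain a given site, where $C_d$ depends only on $d$.

A chain is \emph{outer} if it contains a site with $|z|\ge J-8$. For each chain $\Gamma$ choose a base site $z_\Gamma\in\Gamma$. We take $|z_\Gamma|\ge J-8$ if $\Gamma$ is outer, and $z_\Gamma=0$ if $\Gamma$ contains $0$ and is not outer. Let $g_\Gamma$ be the tangent plane of $\phi$ at $Lz_\Gamma$, so that $g_\Gamma=0$ for outer chains. Let $\psi_\Gamma:\RR^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ within $|\cdot|$-distance $3L$ of $L\Gamma$, and equal to $0$ at distance $4L$ or more. For $A\subset\Lambda_J$ define
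\[w_\Gamma=\psi_\Gamma\,(v_{g_\Gamma}-v_\phi),\qquad v^A=v_\phi+\sum_{\Gamma\text{ maximal chain of }A}w_\Gamma .\]
The functions $\psi_\Gamma$ in this sum have disjoint supports. So $v^A=v_{g_\Gamma}$ within distance $3L$ of $L\Gamma$ for each maximal chain, and $v^A(x)=0$ for $|x|\ge(J-5)L$. The key property of $v^A$ is the following.

\begin{quote}
(P) Suppose that $A\supset\{z\in\Lambda_J:\theta_z=1\}$, and that $\theta=1$ at the site of the pixel $p$. Then there is one affine $g$ such that $v^A=v_g$ at all points of $\eta$ whose power at $p$ is at most $\pow_1(p)+1$.
\end{quote}

To see this, take $\mathcal K$ from Lemma \ref{lem_frozen}(ii). If $\mathcal K\subset\Lambda_J$, then $\mathcal K$ lies in one maximal chain $\Gamma$, and $g=g_\Gamma$ works. Otherwise each site of $\mathcal K$ either lies in an outer maximal chain or lies outside $\Lambda_J$, and $g=0$ works.

To obtain a Lipschitz field we average over $A$. Let $\partial\Gamma$ be the set of sites of $\Lambda_J\setminus\Gamma$ that are linked to a site of $\Gamma$, and put $\Theta_\Gamma=\prod_{z\in\Gamma}\theta_z\prod_{z\in\partial\Gamma}(1-\theta_z)$. Define
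\begin{equation}\label{defv}
v=\sum_{A\subset\Lambda_J}\ \prod_{z\in A}\theta_z\prod_{z\in\Lambda_J\setminus A}(1-\theta_z)\ v^A=v_\phi+\sum_{\Gamma}\Theta_\Gamma w_\Gamma ,
\end{equation}
where the last sum runs over all chains. Every $A$ with a positive coefficient contains $\{z\in\Lambda_J:\theta_z=1\}$, and a tie at $p$ forces $\gap(p)=0$. By (P), the perturbation $v$ preserves the image, even for $n=\infty$.

\begin{proposition}\label{prop_div}
For a suitable choice of $L$ and $\tau$, and with $C$ independent of $\phi$ and $J$,
\[\EE\big((\dv v)^2\big)\le C\,\mathcal E(\phi),\qquad\mathcal E(\phi)=\int\phi^2+N^2\sum_z\sup_{B_z}\Vert\nabla^2\phi\Vert^2 .\]
\end{proposition}

\begin{proof}
By (\ref{divphi}) it suffices to consider the sum of the variables $Y_\Gamma=\dv(\Theta_\Gamma w_\Gamma)$. They are centered by Lemma \ref{lem_ibp}, and $Y_\Gamma$ depends only on the points within distance $10L$ of $L\Gamma$.

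Let $k=\#\Gamma$, and let $e_\Gamma$ be the supremum of $\Vert\nabla^2\phi\Vert$ over $Q(Lz_\Gamma,8Lk)$. This cube contains the support of $\psi_\Gamma$. By Taylor's theorem, $w_\Gamma$ and its derivatives are bounded by $Ck^2e_\Gamma$. The product $\Theta_\Gamma$ has at most $Ck$ factors, each with Lipschitz constant at most $CN$. Its derivative vanishes almost everywhere on the set where it is zero. Therefore, almost surely,
\[|Y_\Gamma|\le CNk^3e_\Gamma\,\one\{\theta_z>0\text{ for all }z\in\Gamma\}\sum_{(x,h)\in\eta,\ x\in\operatorname{supp}\psi_\Gamma}\Big(1+\frac{|f'(h)|}{f(h)}\Big).\]
Split the last sum over the at most $Ck$ boxes $B_z$ involved. The sum over one box has bounded second moment. Moreover, $\Gamma\setminus\{0\}$ contains at least $3^{-d}k-2$ sites whose variables $\theta_z$ are independent of each other and of that box. With $\varepsilon$ as in Lemma \ref{lem_frozen}(i) we obtain
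\[\Vert Y_\Gamma\Vert_2\le CNk^4e_\Gamma\,\varepsilon^{k/(2\cdot3^d)}\le CNe_\Gamma(2C_d)^{-k},\]
provided that $\varepsilon$ is small enough in terms of $d$. The variables $Y_\Gamma$ and $Y_{\Gamma'}$ are uncorrelated unless $\Gamma$ and $\Gamma'$ are within distance $20$. Using $2e_\Gamma e_{\Gamma'}\le e_\Gamma^2+e_{\Gamma'}^2$ and summing over $\Gamma'$ gives
\[\EE\Big(\Big(\sum_\Gamma Y_\Gamma\Big)^2\Big)\le CN^2\sum_\Gamma e_\Gamma^2\,\#\Gamma\,(2C_d)^{-\#\Gamma}\le CN^2\sum_z\sup_{B_z}\Vert\nabla^2\phi\Vert^2\sum_{k\ge1}k^{d+1}2^{-k}.\qedhere\]
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Each rate is the sum of two terms, and it suffices to prove the bound for each term separately. We take $Y=H_0$ together with a function $\phi$ that equals $1$ near the origin. Or we take $Y$ to be the first coordinate of $X_0$, together with a function $\phi$ that equals $x_1$ near the origin. Let $\psi$ be a smooth function which equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$, and put $\psi_r=\psi(\cdot/r)$.

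\emph{The resolution.} We may assume that $n=\infty$. Use the perturbation (\ref{defv}), and let $g_0$ be the tangent plane of $\phi$ at the origin. Since $\theta_0=1$, the proof of (P) shows that $v(X_0,\eta)=\vartheta\,v_{g_0}(X_0)$ for some $\vartheta\in[0,1]$. We have $\vartheta=1$ unless $\{z:\theta_z>0\}$ contains an outer chain through $0$. By Lemma \ref{lem_frozen}(i) and the count of chains, the probability of this exception tends to zero as $J\to\infty$. Lemma \ref{lem_ibp} and Proposition \ref{prop_div} therefore give
\begin{equation}\label{capacity}
\PP(|\hat Y-Y|\le t)\le Ct\,\mathcal E(\phi)^{1/2}.
\end{equation}
It remains to choose $\phi$. For $r\ge1$ we have $\mathcal E(\psi_r)\le C(r^d+N^2r^{d-4})$. For the weight, the choice $r=\sqrt N$ gives $\mathcal E\le CN^{d/2}$ if $d\le3$, and the choice $r=1$ gives $\mathcal E\le CN^2$ if $d\ge5$. For the position with $d\ge3$, the choice $\phi=x_1\psi$ gives $\mathcal E\le CN^2$.

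For the two critical cases put $k=\lceil\frac12\log_2N\rceil$ and $\bar\psi=k^{-1}\sum_{j=1}^k\psi_{2^j}$. Take $\phi=\bar\psi$ for the weight in $d=4$, and $\phi=x_1\bar\psi$ for the position in $d=2$. In both cases $\phi$ vanishes outside $B(0,2^{k+1})$, and
\[\Vert\nabla^2\phi(x)\Vert\le\frac{C}{k(1+\Vert x\Vert)^{d/2}},\qquad\Big(\int\phi^2\Big)^{1/2}\le\frac Ck\sum_{j=1}^k4^j\le\frac{CN}k .\]
Hence $\mathcal E(\phi)\le CN^2/\log N$. In all cases (\ref{capacity}) is the required bound.

\emph{The window.} Let $n<\infty$, $r_0=\sqrt d\,n^{1/d}$ and $r=5r_0+\sqrt M$. Put $\Theta=\chi(\min_{(x,h)\in\eta}\Vert x\Vert/r_0)$. If $\Theta>0$, then all generators of points of $W_n$ are located in $B(0,r)$. So $v=\Theta v_\phi$ preserves the image, both for $\phi=\psi_r$ and for $\phi=x_1\psi_r$. The derivative of $\Theta$ along $v_\phi$ is at most $1$ in absolute value. By (\ref{divphi}), $\EE|\dv v|$ is at most $Cn^{1/2}$ in the first case and at most $Cn^{1/2+1/d}$ in the second. Finally, $|\dot Y|\ge\Theta$ and $\PP(\Theta<1)\le e^{-cn}$. Lemma \ref{lem_ibp} completes the proof.
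\end{proof}

\section{Concluding remarks}\label{sec_concl}

We have determined the optimal accuracy with which a Poisson-Laguerre tessellation can be inverted from a digital image. In the two dimensions that occur in applications, the weights are recovered much less accurately than the facets. For a planar image their error is at best of the order of the pixel width $1/m$, although the facets are located to order $1/m^2$. For a spatial image the corresponding orders are $m^{-9/4}$ and $m^{-3}$.

The rates also show how a budget of $nN$ pixels should be spent if the weights are of interest. For $d\le3$, enlarging the window stops improving the rate once $n$ is of order $N^{d/2}$. In the plane, the number of grains should thus be proportional to the number of pixels per grain. The best achievable error is of order $(nN)^{-1/4}$ for $d=2$ and $(nN)^{-3/10}$ for $d=3$.

Several questions remain open. Theorem \ref{thm_fit} shows that reproducing the image is no guarantee of accuracy, but it does not say which fit a given algorithm returns. Our estimator is designed for the proof, and we have not studied its numerical performance or a data-driven choice of $L$ and $K$. We have also not treated unbounded weights or mislabelled pixels. Finally, Theorem \ref{thm_lower} concerns individual generators, and $\FF$ itself may be estimable more accurately than the individual weights.

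\section{Additional proofs}\label{sec_proofs}

\begin{proof}[Proof of Lemma \ref{lem_moments}]
The restrictions of $\eta$ to the blocks are independent and identically distributed. By H\"older's inequality, the numbers
\[\omega_q(v)=\Vert Y(0)-Y^v(0)\Vert_q+\Vert Y'(0)-Y'^v(0)\Vert_q\]
decay exponentially in $|v|$. Proposition 1 of \cite{EVW} bounds the left side of (i) by $(2q\sum b(z)^2)^{1/2}\sum_v\omega_q(v)$, which proves (i).

Reveal the blocks one at a time. The martingale increment of $Y(z)$ at block $v$ has $L^2$-norm at most $\omega_2(v-z)$. By orthogonality, $|\EE(Y(z)Y'(w))|\le\sum_v\omega_2(v-z)\omega_2(v-w)$, which gives (ii).

Let $V$ be the double sum in (iii). Then
\[V-V^v=\sum_z(Y-Y^v)(z)\sum_wb(z,w)Y'(w)+\sum_w(Y'-Y'^v)(w)\sum_zb(z,w)Y^v(z).\]
By H\"older's inequality and (i),
\[\Vert V-V^v\Vert_2\le C\sum_z\omega_4(v-z)\big(\Vert b(z,\cdot)\Vert_{\ell^2}+\Vert b(\cdot,z)\Vert_{\ell^2}\big).\]
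The Efron-Stein inequality $\Var V\le\frac12\sum_v\Vert V-V^v\Vert_2^2$ and Young's convolution inequality give (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_plane}]
Write a hyperplane as $y_d=\langle u,y'\rangle+u_0$, where $y'=(y_1,\dots,y_{d-1})$. At the pixel $(k,k_d)/m$, with $k\in\ZZ^{d-1}$, the signed vertical distance to it is
\[m^{-1}\big(k_d-\langle u,k\rangle-mu_0\big).\]
First let $(u,u_0)$ be uniform on a unit cube with integer vertices. The variables $\langle u,k\rangle+mu_0$ modulo $1$ are then uniform and pairwise independent. Indeed, for $k\ne k'$ the Fourier coefficient of such a pair at $(j,j')$ vanishes unless $j+j'=0$ and $jk+j'k'=0$, that is, unless $j=j'=0$.

For large $m$ there are at least $c_Bm^{d-1}$ columns $k$ with $k/m\in B$. Each contains a pixel on a prescribed side of the hyperplane and within vertical distance $t\sigma$ with probability $\min(1,tm^{1-d})$. By Chebyshev's inequality, no column does so with probability at most $1/(c_Bt)$. So for large $m$ the exceptional hyperplanes have Lebesgue measure at most $2/(c_Bt)$ in each unit cube.

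Now consider the image of the squared intensity measure, restricted to pairs located in $Q$, under the map that sends a pair to the hyperplane $\{a_i=a_j\}$. This is a finite measure. It is absolutely continuous, because $x_i-x_j$ determines the direction of the hyperplane and a common translation of $x_i$ and $x_j$ translates it. Its mass on the exceptional set therefore tends to zero as $t\to\infty$, uniformly in large $m$. By the Mecke equation this mass is the expected number of exceptional pairs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_perc}]
Let $L\ge20\sqrt M$. Let $E'_z$ be the event that each $y\in Q(Lz,5L)$ has a point of $\eta$ within distance $L/20$. On $E'_z$ each such $y$ is within $L/10$ of its generator. By convexity, the cells that meet $Q(Lz,3L)$ then lie in $Q(Lz,4L)$. Also $s_w\ge L$ for $w\in z+\Lambda_1$, and the image in $Q(Lz,4L)$ depends only on the points located in $Q(Lz,6L)$. Hence the event $E_z=E'_z\cap\{z\text{ is good}\}$ depends only on these points.

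Given $\varepsilon>0$, choose $L$ such that $\PP(E'_0)\ge1-\varepsilon/2$. The two expressions compared in Definition \ref{def_good} are invariant under (\ref{gauge}). On $E'_0$ they are Lipschitz functions of the fit near the true family. By Proposition \ref{prop_stab} there are $K$ and $m_0$ such that $\PP(E_0)\ge1-\varepsilon$ for $m\ge m_0$.

The events $E_z$ with $z$ in one residue class modulo $12$ are independent. So $k$ given sites are all bad with probability at most $\varepsilon^{k/12^d}$. The number of $*$-connected sets of size $k$ through a site grows at most exponentially in $k$. For small $\varepsilon$, a given site thus lies in a bad $*$-connected set of diameter at least $r$ with probability at most $e^{-r}$. Let $\varrho(z)$ be the least positive integer such that, for every $r\ge\varrho(z)$, the box $z+\Lambda_{4r}$ contains no bad $*$-connected set of diameter at least $r$. Then $\varrho(z)$ has exponential tails. From now on take $z=0$ and $r\ge\varrho(0)$.

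The planar square $\Lambda_r\cap(\ZZ^2\times\{0\})$ has no bad $*$-crossing. By planar duality it has a good crossing, whose diameter is $2r$.

For uniqueness we use Lemma 2 of \cite{Timar}: if $\mathcal K$ is a connected subset of a box, then its outer boundary within any component of its complement in the box is $*$-connected. Suppose that $\mathcal K$ and $\mathcal K'$ are distinct clusters of $\Lambda_{4r}$ of diameter at least $r$. The outer boundary of $\mathcal K$ in the component that contains $\mathcal K'$ consists of bad sites, is $*$-connected, and separates the two clusters. It therefore lies in a box of diameter less than $r$. The complement of that box in $\Lambda_{4r}$ is connected and meets both clusters, a contradiction.

So there is exactly one large cluster $\mathcal K_r$. It meets $\Lambda_r$ and has diameter at least $2r\ge r+1$, whence $\mathcal K_r\subset\mathcal K_{r+1}$. The union of the $\mathcal K_r$ is infinite and connected. If a site of $\Lambda_{3r}$ lies in an infinite cluster, then it is joined to the boundary of $\Lambda_{4r}$, and so it lies in $\mathcal K_r$. This proves the remaining claims.
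\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_local}]
The pixel lattice is invariant under $L\ZZ^d$, so all definitions commute with these translations.

\emph{Moments.} Let $\ell=\ell(0)$ and $V=1+\max_{w\in\Lambda_{\ell+1}}\Vert X_{Lw}-Lw\Vert$. Since $\ell\le4\varrho(0)$, both $\ell$ and $V$ have moments of all orders, bounded uniformly in $m$. By (\ref{defZ}), $|Z(0)|\le C(\ell+V)^2$.

Assume that $\ell\le m$. Let $\mathcal K$ be the cluster of $\Lambda_\ell$ that contains the sets $\Pi(z')$, $z'\in\Lambda_1$, and let $a'$ be a fit on $Q(0,(\ell+4)L)$. Apply Definition \ref{def_good} to $a'$ and the true family. It shows that $\log(s'_w/s_w)$ changes by at most $K\sigma$ along each edge of $\mathcal K$. Its oscillation on $\mathcal K$ is thus at most $K\sigma(2\ell+1)^d\le3^dK$, and it follows that $|\epsilon(0,z')|\le C\ell^d$.

Now rescale the fit so that $S'(0)=S(0)$. Then $|s'_w/s_w-1|\le C\sigma\ell^d$ on $\mathcal K$. For neighbours $w,w'\in\mathcal K$, the second condition of Definition \ref{def_good} gives
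\[\big[(A'_{w'}-A'_w)-(A_{w'}-A_w)\big]_{Lw}\le\Big|\frac{s'_w}{s_w}-1\Big|\,[A_{w'}-A_w]_{Lw}+K\sigma s'_w\le C\sigma\ell^dV^2 .\]
Summing along paths in $\mathcal K$, we find an affine $g$ such that $[A'_w-A_w-g]_0\le C\sigma\ell^{2d+1}V^2$ for all $w\in\mathcal K$. Since $T$ annihilates affine functions, $|TU'(0)-TU(0)|$ obeys the same bound. This holds for every fit, hence also for the midpoint of the range. So $|\zeta_T(0)|\le C\ell^{2d+1}V^2$.

\emph{Resampling.} Let $r=\lfloor|v|/20\rfloor\ge1$. Except with probability $Ce^{-cr}$, we have $\varrho(0)\le r$ for both $\eta$ and $\eta^v$, and each $y\in Q(0,(4r+4)L)$ has a point of $\eta$ within distance $rL$. In that case the pixels of this cube have the same generators for $\eta$ and $\eta^v$, and the rule of range $r$ applies to both. Hence $Z(0)$, $\epsilon(0,z')$ and $\zeta_T(0)$ are unchanged.

\emph{Centering.} Consider the reflection $y\mapsto Le_k-y$. It preserves the law of $\eta$, the pixel lattice and $L\ZZ^d$, and it acts on sites by $z\mapsto e_k-z$. It exchanges the two terms of $s_z$ and reverses the sign of both derivatives, so $s_z$ is carried to $s_{e_k-z}$. The definitions of good sites, $\Pi$, $\ell$ and $\hat D$ commute with it too. Therefore $\epsilon(0,e_k)$ and $\epsilon(e_k,0)$ have the same distribution, and $\EE\,\xi_k(0)=0$.
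\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_frozen}]
(i) If $L$ is large, then with probability at least $1-\varepsilon/2$ each $y\in B_z$ has a point of $\eta$ within distance $L/2$, and $\pow_1\le L^2/4+M<L^2-1$ on $B_z$. In that case $\theta_z>0$ requires a pixel $p\in B_z$ at which two powers in $[0,L^2]$ differ by less than $2\tau\sigma$. The powers at $p$ form a Poisson process on the half-line, with intensity proportional to $\int_{h<t}(t-h)^{d/2-1}\FF(dh)$ at $t$. This is bounded on $[0,L^2]$, so the probability for a single pixel is at most $C_L\tau\sigma$. There are $L^dN$ pixels in $B_z$, and we choose $\tau$ such that $C_LL^d\tau\le\varepsilon/2$.

(ii) Let $t=\Vert x-p\Vert$. If $t\le2L$ there is nothing to prove. Otherwise, every $(x',h')\in\eta$ satisfies $\Vert x'-p\Vert^2\ge t^2-M-1$, and so $\Vert x'-p\Vert\ge t-\sqrt{M+1}$. Let $y$ lie on the segment from $p$ to $x$, with $\Vert y-x\Vert\ge2L$. Take a pixel $p'$ which has the same site as $y$ and satisfies $\Vert p'-y\Vert\le\sqrt d$. All points of $\eta$ are at distance at least $2L-\sqrt{M+1}-\sqrt d\ge L$ from $p'$. Hence $\gap(p')=0$, and $\theta=1$ at the site of $y$. The sites of these $y$ form a $*$-connected set that contains the site of $p$. The last of them satisfies $|x-Lz|\le2L+L/2$.
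\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fit}]
Lemma \ref{lem_frozen} and property (P) do not use the density $f$, so they hold for every $\FF$. In the construction of Section \ref{sec_pert} take
\[r=n^{1/d}/8,\qquad\phi=x_1\psi_r,\qquad J=\lceil n^{1/d}\rceil+10,\qquad A=\{z\in\Lambda_J:\theta_z>0\}.\]
Then $\Vert\nabla^2\phi\Vert\le C/r$. With probability tending to one, all chains in $A$ have at most $C\log n$ sites, and each pixel of $W_n$ is within distance $\log n$ of its generator. We work on this event.

Let $a$ be the affine function of $(x,h)\in\eta$, and let $\dot a$ be its velocity under $v^A$. Then $\dot a$ is a convex combination of tangent planes of $\phi$ at points within distance $C\log n$ of $x$. Hence
\[|\dot a(p)-\phi(p)|\le Cr^{-1}\big((\log n)^2+\Vert p-x\Vert^2\big).\]
Replace each $a$ by $a'=a+t\dot a$, where $t=c'r/(\log n)^2$ and $c'$ is small in terms of $m$. We check that the image is unchanged. Let $p\in W_n$ be a pixel, and let the power of a competitor $a$ at $p$ exceed the minimal power by $e>0$. Then $a_p(p)-a(p)=e/2$ and
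\[|\dot a_p(p)-\dot a(p)|\le Cr^{-1}\big((\log n)^2+e\big).\]
If $e\ge\tau\sigma$, this gives $a'_p(p)>a'(p)$ by the choice of $c'$. If $e<\tau\sigma$, then $\theta=1$ at the site of $p$, and (P) gives $\dot a_p=\dot a$. So $(a'_p)$ is a fit on $W_n$.

Since $\phi$ is affine on $B(0,r)$, we have $X'_0=X_0+te_1$ for large $n$. For the two pixels $\pm p$ nearest to a pair of opposite corners of $W_n$, we have $X'_{\pm p}=X_{\pm p}$. Suppose that some map $x\mapsto\lambda x+y$ makes all three errors at most $t/10$. The two corners give $|\lambda-1|\le Ct/r=o(1)$. The point $X_0$ is within $C\log n$ of the midpoint of $X_p$ and $X_{-p}$, so $\Vert\lambda X_0+y-X_0\Vert\le t/10+o(\log n)$. The error at the origin is then at least $\lambda t-t/10-o(\log n)$, which exceeds $t/10$ for large $n$. This contradiction proves the theorem.
\end{proof}

\end{document}
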